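# Sharp Fat Shattering Dimension and Near-Optimal Sample Complexity for Data-Driven Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sketching matrix of a fast low-rank approximation (LRA) algorithm can be trained on past inputs. For target rank $k$ and an $m\times n$ sketch with $s$ non-zeros per column, Sakaue and Oki bounded the *fat shattering dimension* of this learning problem by $\tilde O(nsk)$. Hence $\tilde O(nsk/\varepsilon^2)$ samples suffice for accuracy $\varepsilon$. We strengthen their result in three ways.

1. For every fixed sparsity pattern, we determine the leading term of the dimension, including its constant. It is $nsH$, where $H\le\log_2 m$ is the entropy of the distribution of non-zeros over the rows.
2. When the pattern is learned as well and $ns\ge m^2$, we show that the leading term is $ns\log_2(m^2/s)$.
3. We prove that $\tilde O(nsk/(m\varepsilon^2))$ samples suffice to learn the pattern and the values. This saves a factor of $m$ over the previous bound, and a factor of $m/k$ over what the exact dimension gives. No learner can do better by more than a logarithmic factor when $k\le m^{1-\Omega(1)}$, or by more than a further $m^{o(1)}$ factor in general.

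## 1 INTRODUCTION

Sketching is a standard way to approximate a large matrix $A\in\mathbb R^{n\times d}$ by a matrix of rank $k$. One multiplies $A$ by a sparse matrix $S\in\mathbb R^{m\times n}$ and looks for an approximation inside the row space of $SA$. Classically $S$ is random (Sarlós, 2006; Clarkson and Woodruff, 2017). Indyk et al. (2019) found that fitting $S$ to earlier inputs can reduce the error considerably, and Liu et al. (2020) also learned the positions of its non-zeros.

Bartlett et al. (2022) studied how many training matrices this requires. They placed the fat shattering dimension of the loss class between $\Omega(ns)$ and $\tilde O(nsm)$, where $\tilde O$ suppresses logarithms. Sakaue and Oki (2022) lowered the upper bound to $\tilde O(nsk)$, extended it to learned sparsity patterns, and asked whether the remaining gap can be closed.

Two further questions lie behind that one. How exactly does the dimension depend on the pattern, and on the freedom to choose it? And does the dimension give the true number of samples needed to learn a good sketch?

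### 1.1 Our Contribution

First, we show that a pattern with row entropy $H$ has $\varepsilon$-fat shattering dimension
$$ns\bigl(H\pm O(\log((H+2)/\varepsilon))\bigr)$$
whenever $n\ge m\log m$ (Theorem 4). Neither $k$ nor $d$ appears. For equally loaded rows, the leading term is $ns\log_2m$. For uneven patterns it can be smaller by an unbounded factor.

Second, we show that learning the pattern raises the leading term to $ns\log_2(m^2/s)$ when $ns\ge m^2$ (Theorem 5). For $s=1$, this doubles the dimension asymptotically.

Third, we show that the dimension overestimates the cost of learning by a polynomial factor. Empirical risk minimization over patterns and values needs only
$$O\Bigl(\frac{nsk}{m\varepsilon^2}\log\frac{2m}{\varepsilon}\Bigr)$$
samples (Theorem 6). Thus a larger sketching dimension makes learning easier. We prove a nearly matching lower bound for all learners (Theorem 7).

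### 1.2 Related Work

Our closest predecessors are Bartlett et al. (2022) and Sakaue and Oki (2022), who work in the framework of Gupta and Roughgarden (2017). Le et al. (2026) and Nguyen and Nguyen (2026) give general bounds for losses defined by an inner optimization problem. The latter count connected cells, as we do. These bounds grow with the number of inner variables, so applying them to the choice of a rank-$k$ subspace does not remove $k$. Epperly and Webber (2026) determine minimax errors of sketches chosen without data.

Several of our tools adapt known ideas. Counting regions through critical points of a log-likelihood appears in Catanese et al. (2006) and Breiding et al. (2024). Our packing argument is that of Dudley (1978). Disjunctions are known to gain a logarithmic factor in VC dimension (Eisenstat and Angluin, 2007; Csikós et al., 2019), and we obtain the sharp constant with a matching argument familiar from multiple-choice hashing (Fotakis et al., 2005). Our sample lower bound uses the line checks of Reed–Muller codes. Briët et al. (2016) explore a related link between locally decodable codes and uniform convergence.

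## 2 BACKGROUND

Throughout, $1\le k\le m<d\le n$, $1\le s\le m$, and $\nu=ns$. We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. Implied constants are absolute unless stated otherwise.

For a matrix $Y$, let $P(Y)=Y^\dagger Y$ be the orthogonal projector onto its row space. The projector onto a subspace $E$ is $\Pi_E$. For symmetric $C$, let $n_+(C)$ be the number of its positive eigenvalues.

### 2.1 Learning Theory

Let $\mathcal F$ be a class of $[0,1]$-valued functions.

**Definition 1.** Points $x_1,\dots,x_N$ are *$\varepsilon$-fat shattered* if there are thresholds $t_i$ such that, for every $\sigma\in\{\pm1\}^N$, some $f\in\mathcal F$ satisfies $\sigma_i(f(x_i)-t_i)>\varepsilon$ for all $i$. The largest such $N$ is $\mathrm{fatdim}_\varepsilon(\mathcal F)$.

Let $\mathcal P(\gamma,\mathcal F)$ be the largest number of members of $\mathcal F$ that are pairwise more than $\gamma$ apart in $L_1(\mathcal D)$, for some distribution $\mathcal D$. We use the following relative deviation bound. Its measurability condition holds because our classes are semialgebraic.

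**Theorem 1** (Haussler, 1992). *There is an absolute $c>0$ with the following property. Let $\alpha\in(0,1)$ and $\beta>0$, and let $\hat{\mathbb E}$ denote the average over $N$ i.i.d. samples. With probability at least $1-4\mathcal P(c\alpha\beta,\mathcal F)\,\mathrm e^{-c\alpha^2\beta N}$, every $f\in\mathcal F$ satisfies*
$$|\hat{\mathbb E}f-\mathbb Ef|\le\alpha(\beta+\hat{\mathbb E}f+\mathbb Ef).$$

### 2.2 Low-Rank Approximation

Inputs are the matrices $A\in\mathbb R^{n\times d}$ with $\|A\|_F=1$. Write $[A]_k$ for a best approximation of rank at most $k$. The Sarlós–Clarkson–Woodruff (SCW) algorithm returns $[A\,P(SA)]_k$, a best such approximation with rows in the row space of $SA$. Its squared Frobenius error is
$$L(S,A)=1-\max_\Pi\ \operatorname{tr}(\Pi A^\top A),\tag{1}$$
where $\Pi$ ranges over orthogonal projectors of rank at most $k$ with $\Pi\preceq P(SA)$.

A *pattern* is a set $J\subseteq[m]\times[n]$ of $\nu$ positions, and $\mathcal S_J$ is the set of matrices supported on $J$. If row $i$ contains $\nu_i$ positions, the *row entropy* of $J$ is
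$$H(J)=\sum_{i:\,\nu_i>0}\frac{\nu_i}{\nu}\log\frac{\nu}{\nu_i}\le\log m .$$

Let $\mathcal S_*$ be either the set of matrices with at most $s$ non-zeros per column, or the set with at most $ns$ non-zeros in total. Our results hold for both choices. The corresponding classes of functions $L(S,\cdot)$ are $\mathcal L_J$ and $\mathcal L_*$.

### 2.3 Overview of (Sakaue and Oki, 2022)

The result that we improve is the following.

**Theorem 2** (Sakaue and Oki, 2022). *For small enough $\varepsilon>0$,*
$$\mathrm{fatdim}_\varepsilon(\mathcal L_J)=O\bigl(ns(\log m+k\log(d/k)+\log(1/\varepsilon))\bigr).$$
*The same holds for $\mathcal L_*$ with $\log(mn)$ in place of $\log m$.*

By uniform convergence, $\tilde O(nsk/\varepsilon^2)$ samples then suffice to find a sketch whose expected loss is within $\varepsilon$ of the best in the class.

### 2.4 Bézout's Theorem

We need the multihomogeneous form of Bézout's theorem.

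**Theorem 3** (see Morgan and Sommese, 1987). *Split $a$ variables into blocks of sizes $a_1,\dots,a_q$. A system of $a$ polynomial equations, each of degree at most $\Delta_i$ in block $i$, has at most $\binom{a}{a_1,\dots,a_q}\prod_i\Delta_i^{a_i}$ nonsingular complex solutions.*

## 3 SHARP BOUNDS FOR FIXED PATTERNS

This section proves our first result.

**Theorem 4.** *Let $J$ have $s$ positions in each column, and let $H=H(J)$. For $0<\varepsilon<1/2$,*
$$nsH-O\bigl(ns\log(H+2)+ms\log m\bigr)\ \le\ \mathrm{fatdim}_\varepsilon(\mathcal L_J)\ \le\ nsH+O\Bigl(ns\log\frac{H+2}{\varepsilon}\Bigr).$$

For example, equally loaded rows give $(1+o(1))\,ns\log m$ when $m\to\infty$, $n/m\to\infty$, and $\varepsilon=m^{-o(1)}$.

### 3.1 Previous Approach

The earlier proofs approximate $L$ by running a power method from $\binom dk$ starting matrices. They then count the sign patterns of all polynomials tested along the way, using the theorem of Warren (1968). The starting matrices cause the term $k\log(d/k)$.

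We express $L$ exactly through eigenvalue counts. Each count can change only where a single determinant vanishes, and this determinant is quadratic in each row of $S$.

### 3.2 Upper Bound

Say that a set $\mathcal S$ of sketches has *exponent* $h\ge0$ if, for all $N\ge1$ and all symmetric $C_1,\dots,C_N\in\mathbb R^{n\times n}$,
$$\bigl|\{(n_+(SC_jS^\top))_{j\in[N]}:S\in\mathcal S\}\bigr|\le2^{\nu h}\bigl(2\mathrm e(1+N/\nu)\bigr)^\nu.\tag{2}$$

**Lemma 1.** *For every pattern $J$, the set $\mathcal S_J$ has exponent $H(J)$.*

*Proof.* Identify $S\in\mathcal S_J$ with $x\in\mathbb R^\nu$, and choose one representative $S$ for each vector in (2). Let $\eta>0$ be smaller than all positive eigenvalues of the finitely many resulting matrices $SC_jS^\top$. Put
$$f_j(x)=\det(SC_jS^\top-\eta I),\qquad U=\{x:f_j(x)\ne0\text{ for all }j\}.$$
Each $n_+(SC_jS^\top-\eta I)$ is locally constant on $U$. Hence the representatives lie in distinct connected components of $U$.

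The function $\Phi(x)=\sum_j\ln|f_j(x)|-\|x\|^2/2+c^\top x$ tends to $-\infty$ at the boundary of $U$ and at infinity. It therefore has a critical point in every component. By Sard's theorem, we can choose $c$ so that all critical points are nondegenerate. Each gives a solution of
$$y_jf_j(x)=1\quad(j\in[N]),\qquad\sum_jy_j\nabla f_j(x)-x+c=0.$$
This solution is nonsingular, because the Schur complement of the block $\operatorname{diag}(f_j(x))$ in the Jacobian is the Hessian of $\Phi$.

Row $i$ of $S$ affects only row $i$ and column $i$ of $SC_jS^\top$, linearly off the diagonal and quadratically on it. So every equation has degree at most $2$ in each row of $S$, and degree at most $1$ in $y$. By Theorem 3, the number of components is at most
$$2^\nu\binom{N+\nu}{\nu}\binom{\nu}{\nu_1,\dots,\nu_m}\le\bigl(2\mathrm e(1+N/\nu)\bigr)^\nu\,2^{\nu H(J)}.\qquad\blacksquare$$

**Lemma 2.** *Suppose that $\mathcal S$ has exponent $h$, and let $\mathcal L$ be its loss class. For $0<\gamma<1$, both $\log\mathcal P(\gamma,\mathcal L)$ and $\mathrm{fatdim}_\gamma(\mathcal L)$ are at most $\nu h+O(\nu\log((h+2)/\gamma))$.*

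*Proof.* For $t>0$, let $C_{A,t}=A(A^\top A-tI)A^\top$, and write $P=P(SA)$. The quadratic form $SC_{A,t}S^\top$ is the pullback of $A^\top A-tI$ along a surjection onto the row space of $SA$. So $n_+(SC_{A,t}S^\top)$ counts the eigenvalues of $PA^\top AP$ above $t$, and (1) becomes
$$L(S,A)=1-\int_0^\infty\min\{k,\ n_+(SC_{A,t}S^\top)\}\,dt .$$
By interlacing, the integrand is at most the number $r_A(t)$ of eigenvalues of $A^\top A$ above $t$. Since $\|A\|_F=1$, the function $r_A$ is a probability density.

Draw $A\sim\mathcal D$, and then draw $t$ with density $r_A$. For any $S$ and $S'$,
$$\mathbb E|L(S,A)-L(S',A)|\le\Pr\bigl[n_+(SC_{A,t}S^\top)\ne n_+(S'C_{A,t}S'^\top)\bigr].$$
Suppose that $K\ge2$ sketches are pairwise more than $\gamma$ apart. By a union bound, $N=\lceil2\gamma^{-1}\ln K\rceil$ independent draws distinguish all pairs with positive probability. With $z=(\log K)/\nu$, inequality (2) gives
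$$z\le h+\log\bigl(4\mathrm e(1+z/\gamma)\bigr).$$
This first implies $z=O(h+1+\log(1/\gamma))$. Substituting back proves the packing bound.

Now let $N$ points be $\gamma$-fat shattered, and put $\eta=(4(h+2))^{-2}$. The binary entropy of $\eta$ is at most $2\sqrt\eta$. By the Gilbert–Varshamov bound, there are at least $2^{N(1-2\sqrt\eta)}$ labelings that pairwise differ in more than $\eta N$ places. Their loss functions are more than $2\gamma\eta$ apart under the uniform distribution on the points. Thus
$$N\le\Bigl(1+\frac1{h+2}\Bigr)\log\mathcal P(2\gamma\eta,\mathcal L),$$
and the packing bound finishes the proof. ∎

Lemmas 1 and 2 give the upper bound in Theorem 4.

### 3.3 Lower Bound

We first separate the part of the input that carries the loss from the part that determines the row space.

Split $S=[S_0\mid S_1]$, where $S_0$ has $n_0$ columns. A *probe* is a pair $W\in\mathbb R^{n_0\times d}$, $B\in\mathbb R^{(n-n_0)\times d}$ with $\|W\|_F=1$. Its value at $S$ is
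$$\ell(S;W,B)=1-\max_\Pi\ \operatorname{tr}(\Pi W^\top W),$$
where $\Pi$ ranges over projectors of rank at most $k$ with $\Pi\preceq P(S_0W+S_1B)$. Probes with fewer than $d$ columns are padded with zeros.

**Lemma 3.** *For $\theta>0$, let $A_\theta$ be the matrix $\begin{pmatrix}W\\ \theta B\end{pmatrix}$ scaled to unit norm. For every $S$,*
$$\bigl|L([\theta S_0\mid S_1],A_\theta)-\ell(S;W,B)\bigr|\le\theta^2\|B\|_F^2 .$$

*Proof.* The two maxima range over the same projectors. Also, $A_\theta^\top A_\theta$ is a convex combination of $W^\top W$ and a positive semidefinite matrix of trace one, where the latter has weight at most $\theta^2\|B\|_F^2$. ∎

Next we let a probe read many entries without interference. Assign integers $\alpha(i)$ to the rows and $\beta(j)$ to the columns of a matrix $X$. Call $\beta(j)-\alpha(i)$ the *label* of position $(i,j)$.

Fix a set $K$ of positions in which no two positions of the same column share a label. For $x\in\mathbb R^K$ and $\tau>0$, define
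$$S(x)=[\,0\mid I_m\mid X\,],\qquad X_{ij}=x_{ij}\,\tau^{(\beta(j)-\alpha(i))^2}\quad\text{for }(i,j)\in K,\tag{3}$$
with $X_{ij}=0$ elsewhere. The zero block is $S_0$.

A *strip* is a set $M\subseteq K$ of positions with a common label and distinct rows. Let $\operatorname{diag}_M(x)$ be the $m\times m$ diagonal matrix whose $i$th entry is $x_{ij}$ if $(i,j)\in M$, and zero if $M$ misses row $i$.

**Lemma 4.** *Given a strip $M$ and matrices $F,F'$ of equal size with $m$ rows, there are matrices $B_\tau$, independent of $x$, with the following property. If $F+\operatorname{diag}_M(x)F'$ has rank $m$, then*
$$P([I_m\mid X]B_\tau)\to P(F+\operatorname{diag}_M(x)F')\qquad\text{as }\tau\to0 .$$

*Proof.* Let $c$ be the label of $M$, and let $R=\operatorname{diag}(\tau^{2c\alpha(i)})$. Let column $i$ of $C$ be $\tau^{c^2-2c\beta(j)}e_j$ if $(i,j)\in M$, and zero if $M$ misses row $i$. For $(i,j)\in M$ and $(i',j)\in K$,
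$$(RXC)_{i'i}=x_{i'j}\,\tau^{(\beta(j)-\alpha(i')-c)^2}.$$
All other entries vanish, and the exponent is zero only for $i'=i$. Hence $RXC\to\operatorname{diag}_M(x)$.

Take $B_\tau=\begin{pmatrix}R^{-1}F\\ CF'\end{pmatrix}$. Then $R[I_m\mid X]B_\tau=F+RXCF'$. The claim follows because $R$ is invertible and $P$ is continuous at matrices of full row rank. ∎

The next lemma lets a strip of size $w$ store almost $w\log w$ bits.

**Lemma 5.** *For every $w\ge1$, there are integers $G\le w$ and $b$ with $Gb\ge w\log w-O(w\log(\log w+2))$, and a table $\omega:[G]\times[w]\to\{0,1\}^b$, with the following property. For all $y_1,\dots,y_G\in\{0,1\}^b$, some injection $\pi:[G]\to[w]$ satisfies $\omega(g,\pi(g))=y_g$ for every $g$.*

*Proof.* For bounded $w$, take $G=b=0$. Otherwise, let $G=w-\lceil w/\log w\rceil$ and $b=\lfloor\log(w/(4\log^2w))\rfloor$, and fill the table uniformly at random.

If the property fails, Hall's theorem gives $u\le G$ indices $g$, words $y_g$ for them, and a $u$-subset of $[w]$ outside which no table entry of these indices equals its word. There are at most $w^{3u}$ such choices. Each occurs with probability $(1-2^{-b})^{u(w-u)}\le w^{-4u}$. The sum over $u\ge1$ is less than one. ∎

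**Lemma 6.** *Suppose that $|K|\le\nu$ and that $K$ is partitioned into strips. Put $\lambda=\nu^{-1}\sum_M|M|\log|M|$, and let $\zeta>0$. For small $\tau$, there are at least $\nu\lambda-O(\nu\log(\lambda+2))$ probes with $n_0=1$ such that every $0/1$ labeling of them is realized, to within $\zeta$, by $\ell(S(x);\cdot)$ for some $x$ with positive entries.*

*Proof.* We treat each strip $M$ separately. Number its positions by $[w]$, and take the table of Lemma 5. To store $y_1,\dots,y_G$, give position $\pi(g)$ the value $g$, and give all other positions the value $G+1$.

For $g\in[G]$ and $l\in[b]$, define $a\in\mathbb R^m$ as follows. Set $a_i=g$ if row $i$ contains a position $e$ of $M$ with $\omega(g,e)_l=1$, and set $a_i=-1$ otherwise. Take $W=e_1^\top$, so that $\ell$ is the squared length of the projection of $e_1$ onto the kernel of $S_1B$. Apply Lemma 4 to the $m\times(m+1)$ matrix
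$$\bigl[\,\eta\mathbf 1\mid\operatorname{diag}_M(x)-\operatorname{diag}(a)\,\bigr].$$

If $(y_g)_l=1$, exactly one diagonal entry vanishes. The matrix then has rank $m$ and a row equal to $\eta e_1^\top$, so the limiting value of $\ell$ is $0$.

If $(y_g)_l=0$, all diagonal entries have absolute value at least one. The kernel is spanned by a vector $(1,v)$ with $\|v\|^2\le m\eta^2$, so the limiting value is at least $1/(1+m\eta^2)$.

Choose $\eta$ small, and then $\tau$ small. The count follows by summing $Gb$ over the strips and applying Jensen's inequality. ∎

Since $S_0=0$ in (3), Lemma 3 turns these probes into an $\varepsilon$-fat shattered set for any $\varepsilon<1/2$. It remains to find large strips in an arbitrary pattern.

*Proof of the lower bound in Theorem 4.* Take a maximal set of positions of $J$ with distinct rows and distinct columns. Put ones there, and zeros elsewhere in those columns. Reserve one further column and set it to zero. By maximality, all positions in the remaining columns lie in the chosen rows. After deleting zero rows and permuting, we have the form $[0\mid I_{m'}\mid X]$ with $m'\le m$.

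Let $T=s\lceil H+2\rceil$, and draw all $\alpha(i)$ and $\beta(j)$ independently and uniformly from $[T]$. Discard a position of $J$ if it lies in one of the at most $m+1$ columns used above, or if it shares its label with another position of its column. The remaining positions form $K$.

For each label, order the rows by decreasing number of positions of $K$ with that label. The $l$th strip of this label takes the $l$th such position from every row that has at least $l$. A position whose row comes $\rho$th in the order then lies in a strip of size at least $\rho$. Set $\rho=1$ for discarded positions.

For fixed $\alpha$ and $\beta$, pick a uniform position of $J$. Let $\mathsf R$ be its row, $\mathsf C$ its label, and $\mathsf D$ the indicator that it is discarded. Write $\mathbb H$ for Shannon entropy. We have $\mathbb E\log\rho\le\lambda$, which implies
$$\mathbb H(\rho)\le\lambda+\log(\mathrm e(\lambda+1)),$$
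as in Alon and Orlitsky (1994). Indeed, $\lfloor\log\rho\rfloor$ has mean at most $\lambda$ and hence entropy at most $\log(\mathrm e(\lambda+1))$. Given that it equals $j$, there are $2^j$ choices for $\rho$.

On $K$, the pair $(\mathsf C,\rho)$ determines $\mathsf R$. Applying Gibbs' inequality to $\mathsf R$ on the event $\mathsf D=1$, we obtain
$$\mathbb H(\mathsf R\mid\mathsf C)\le1+\lambda+\log(\mathrm e(\lambda+1))+\mathbb E[\mathsf D\log(\nu/\nu_{\mathsf R})].\tag{4}$$

We now average over $\alpha$ and $\beta$. Two independent uniform positions of row $i$ share a label with probability at most $1/T+1/\nu_i$. Entropy is at least collision entropy, so by Jensen's inequality $\mathbb H(\mathsf C\mid\mathsf R)$ has average at least $-\log(1/T+m/\nu)$. Also $\mathbb H(\mathsf C)\le\log(2T)$. Hence
$$\mathbb H(\mathsf R\mid\mathsf C)=H+\mathbb H(\mathsf C\mid\mathsf R)-\mathbb H(\mathsf C)$$
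has average at least $H-\log(2+2Tm/\nu)=H-O(\log(H+2))$.

A position shares its label within its column with probability at most $s/T\le1/(H+2)$. Such positions contribute at most $1$ to the average of the last term of (4). The reserved columns contribute at most $(m+1)s(\log\nu)/\nu=O(1+\frac mn\log m)$. So some choice of $\alpha$ and $\beta$ satisfies
$$\lambda+\log(\mathrm e(\lambda+1))\ge H-O\bigl(\log(H+2)+\tfrac mn\log m\bigr).$$

If $\lambda\le H$, Lemma 6 now gives the claim. If $\lambda>H$, it does so as well, since $\lambda-C\log(\lambda+2)\ge H-C\log(H+2)-O(1)$ for any absolute constant $C$. ∎

## 4 LEARNED SPARSITY PATTERNS

The location of a non-zero can carry about $\log(m/s)$ bits. We show that these bits can be read independently of the bits stored in the values.

**Theorem 5.** *For $0<\varepsilon<1/2$,*
$$\mathrm{fatdim}_\varepsilon(\mathcal L_*)\le ns\log\frac{m^2}{s}+O\Bigl(ns\log\frac{\log 4m}{\varepsilon}\Bigr),$$
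$$\mathrm{fatdim}_\varepsilon(\mathcal L_*)\ge ns\log\min\Bigl\{n,\frac{m^2}{s}\Bigr\}-O(ns\log\log 4m+ms\log m).$$

Thus the dimension is $(1+o(1))\,ns\log(m^2/s)$ when $ns\ge m^2$, $m\to\infty$, $n/m\to\infty$, and $\varepsilon=m^{-o(1)}$.

*Proof.* There are $\binom{mn}{\nu}\le(\mathrm em/s)^\nu$ patterns, each with entropy at most $\log m$. By Lemma 1,
$$\mathcal S_*\text{ has exponent }\log(\mathrm em^2/s).\tag{5}$$
Lemma 2 gives the upper bound.

The lower bound is trivial if $n<4m$, so assume $n\ge4m$. Put
$$q=\lfloor m/s\rfloor,\qquad m'=qs,\qquad n'=\lfloor(n-m-1)/q\rfloor .$$
We use sketches $[0\mid I_{m'}\mid X]$ with $n_0=1$, padded with zeros. The rows of $X$ form $s$ classes of size $q$, and its columns form $n'$ blocks of size $q$. In each class and block, the non-zeros of $X$ occupy the positions of a permutation matrix. Every column of $X$ thus has $s$ non-zeros.

*Reading values.* Summing the columns within each block gives an $m'\times n'$ matrix $\tilde X$. Its entries are arbitrary non-zero numbers, which can be chosen independently of the permutations. The summation is right multiplication by a fixed matrix, so it can be absorbed into $B$.

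Apply Lemma 6 to $\tilde X$ with $\alpha(i)=i$ and $\beta(j)=j$, using its $m'+n'-1$ diagonals as strips. By convexity of $z\log z$, this gives at least
$$m'n'\log\frac{m'n'}{m'+n'}-O(\nu\log\log4m)$$
probes whose values do not depend on the permutations. Fix $\tau$ and the finitely many matrices $\tilde X$ that realize their labelings.

*Reading positions.* In each class and block, apply Lemma 5 with $w=q$. Store $y_1,\dots,y_G$ by placing the non-zero of column $g$ in row $\pi(g)$, and extend $\pi$ to a permutation.

To read $(y_g)_l$, let $u$ be the $g$th column of this block of $X$. Let $Y$ be the set of rows $e$ of this class with $\omega(g,e)_l=1$. Let $\Lambda$ be diagonal, with entries $\eta$ on $Y$ and $1/\eta$ elsewhere. A fixed $B$ gives $S_1B=[u\mid\Lambda]$, and with $W=e_1^\top$ we get
$$\ell=\frac{1}{1+\|\Lambda^{-1}u\|^2}.$$
As $\eta\to0$, this tends to $0$ if $(y_g)_l=1$ and to $1$ otherwise, for each of our finitely many sketches. We obtain at least $m'n'\log q-O(\nu\log\log4m)$ further probes.

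The two families can be labeled independently, and Lemma 3 converts them to inputs. Finally,
$$\nu-2ms\le m'n'\le\nu,\qquad\frac{qm'n'}{m'+n'}\ge\frac18\min\Bigl\{n,\frac{m^2}{s}\Bigr\}.$$
Adding the two counts proves the lower bound. ∎

## 5 SAMPLE COMPLEXITY OF LEARNING

For a distribution $\mathcal D$ on inputs, let $L_{\mathcal D}(S)=\mathbb E_{A\sim\mathcal D}L(S,A)$. Let $N^*(\varepsilon)$ be the least $N$ for which some possibly randomized learner maps $N$ i.i.d. samples to $\hat S\in\mathcal S_*$ with
$$\mathbb E\,L_{\mathcal D}(\hat S)\le\inf_{S\in\mathcal S_*}L_{\mathcal D}(S)+\varepsilon\qquad\text{for every }\mathcal D .$$
The standard uniform convergence argument and Theorem 5 give $N^*(\varepsilon)=\tilde O(ns/\varepsilon^2)$. We gain a further factor of $m/k$.

### 5.1 Upper Bound

Define $\mathrm{gap}(S,A)=L(S,A)-\|A-[A]_k\|_F^2\in[0,1]$. Minimizing the average gap is the same as minimizing the average loss. Any sketch that competes with a random one has a small average gap, and hence its gap has small variance.

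**Theorem 6.** *If $\varepsilon\ge2k/m$, then $N^*(\varepsilon)=0$. Now let $0<\varepsilon\le k/m$, $\delta\in(0,1)$, and*
$$N\ge C\,\frac{k}{m\varepsilon^2}\Bigl(ns\log\frac{2m}{\varepsilon}+\log\frac1\delta\Bigr)$$
*for a large enough absolute $C$. For every $\mathcal D$, the following hold with probability at least $1-\delta$ over $N$ samples.*

1. *If $S\in\mathcal S_*$ has empirical or expected gap at most $3k/m$, then these two gaps differ by at most $\varepsilon$.*
2. *If $\hat S$ minimizes the empirical loss over $\mathcal S_*$ to within $\varepsilon$, then $L_{\mathcal D}(\hat S)\le\inf_{\mathcal S_*}L_{\mathcal D}+3\varepsilon$.*

*In particular, $N^*(\varepsilon)=O\bigl(\frac{nsk}{m\varepsilon^2}\log\frac{2m}{\varepsilon}\bigr)$.*

*Proof.* We start with the standard second moment estimate for CountSketch (cf. Clarkson and Woodruff, 2017). Let each column of $S$ independently have one random sign in a uniformly random row. For vectors $u$ and $v$,
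$$\mathbb E\bigl(u^\top(S^\top S-I)v\bigr)^2=\frac1m\sum_{i\ne j}(u_i^2v_j^2+u_iv_iu_jv_j)\le\frac2m\|u\|^2\|v\|^2 .$$
Let $U$ consist of $k$ leading left singular vectors of $A$. The matrix $UU^\top S^\top SA$ has rank at most $k$, and its rows lie in the row space of $SA$. By the Pythagorean theorem,
$$\mathbb E_S\,\mathrm{gap}(S,A)\le\mathbb E_S\|U^\top(S^\top S-I)A\|_F^2\le2k/m .\tag{6}$$
This proves the first sentence of the theorem. It also shows that under any distribution, including an empirical one, some $S\in\mathcal S_*$ has average gap at most $2k/m$.

The gap class has the same packing numbers as $\mathcal L_*$. By (5) and Lemma 2, their logarithm at scale $\gamma$ is $O(\nu\log(2m/\gamma))$. Apply Theorem 1 with $\beta=3k/m$ and $\alpha=\varepsilon/(4\beta)$. Its failure probability is at most $\delta$.

Let $a$ and $a'$ be the two gaps of a sketch with $\min\{a,a'\}\le\beta$. Then $|a-a'|\le\alpha(3\beta+|a-a'|)$. Since $\alpha\le1/4$, we get $|a-a'|\le\varepsilon$, which is statement 1.

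By (6), statement 1 applies both to $\hat S$ and to all near-minimizers of $L_{\mathcal D}$. This gives statement 2. Taking $\delta=\varepsilon$ and rescaling $\varepsilon$ bounds $N^*$. ∎

Statement 1 applies to any training method, and its hypothesis can be checked on the training set.

### 5.2 Lower Bound

**Theorem 7.** *Let $n\ge8m$ and $d\ge3m+1$. Let $D\ge1$ be an integer with $2^D\le m$, let $q$ be the largest power of two with $q^D\le m$, and put $r=\min\{k,q^{D-1}\}$. There is an absolute $c>0$ such that, for $0<\varepsilon\le cr/m$,*
$$N^*(\varepsilon)\ge\frac{c}{D!}\cdot\frac{nsr}{m\varepsilon^2}.$$
*This holds even if the learner may output a dense $m\times n$ matrix.*

We have $r\ge2^{-D}\min\{k,m^{1-1/D}\}$. For constant $D$ and $k\le m^{1-1/D}$, the bound is therefore $\Omega(nsk/(m\varepsilon^2))$, and it holds for all $\varepsilon$ below a constant multiple of $k/m$. For arbitrary $k\le m$, the choice $D=\lfloor\sqrt{\log m}\rfloor$ loses only a factor $m^{o(1)}$, both in the bound and in the range of $\varepsilon$.

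The proof mixes two kinds of random probes. *Test probes* read bits that are hidden in the sketch. A learner could do well on them without knowing the bits by taking $S_0\ne0$. *Penalty probes* make this unprofitable.

*Proof.* Let $n_0=k+2m+1\le4m$. Write $S=[S_0\mid S_1]$, and let $S_a$ be the first $m$ columns of $S_1$. Fix a tolerance $\zeta>0$. We will choose parameters in this order: $\tau$ small, $\eta$ small, $\Lambda\ge1$ large, $\xi\le1/2$ small, and $\theta$ small.

**Step 1: A family of sketches.** Consider the binary linear code of functions $\mathbb F_q^D\to\mathbb F_2$ that sum to zero on every line. The same parity checks, read over $\mathbb F_q$, are satisfied by all polynomials of total degree at most $q-2$. Rank does not change under field extension, so the code has dimension at least
$$\binom{q-2+D}{D}\ge\frac{q^D}{2\,D!}.$$
Write codewords with entries $\pm1$. Fix an information set, that is, a maximum set of coordinates that can be prescribed freely.

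In (3), the matrix $X$ has $n'\ge n-5m$ columns. Take $\alpha(i)=i$ and $\beta(j)=j$. Let $K$ consist of the diagonals $\{(i,i+l):i\in[m]\}$ with $0\le l\le n'-m$ and $l\bmod m<s$. Each column meets at most $s$ of them, and there are at least $s(n-7m)/m\ge\nu/(8m)$ of them.

Cut $\lfloor m/q^D\rfloor\ge m/(2q^D)$ strips of size $q^D$ from each diagonal. Let $x$ be a codeword on each strip and zero elsewhere. This yields sketches $S_\sigma\in\mathcal S_*$, indexed by their information bits $\sigma\in\{\pm1\}^V$, where
$$V\ge\frac{\nu}{32\,D!}.$$

**Step 2: Test probes.** Fix a bit $j\in[V]$. It sits at a point of $\mathbb F_q^D$ in some strip $M$. Choose $r$ lines through this point. Their remaining points form disjoint sets, and on each line the values $x_1,\dots,x_{q-1}$ at these points have product $\sigma_j$.

We specify a matrix $F+\operatorname{diag}_M(x)F'$ through its rows, viewed as linear equations. For each chosen line, introduce unknowns $v^+,v^-,u_1,\dots,u_{q-2}$, and abbreviate $u_0=v^++v^-$ and $u_{q-1}=v^+-v^-$. The row containing $x_l$ is the equation
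$$u_l-x_lu_{l-1}=0 .$$
Each of the other $m-r(q-1)$ rows sets a new unknown to zero.

The unknowns split into coordinate subspaces $E^+,E^-,Z$ of dimensions $r,r,m-r$, where $E^\pm$ collects the unknowns $v^\pm$. The equations of a line force $v^+-v^-=\sigma_j(v^++v^-)$. So the kernel has dimension $r$, and projection onto $E^+\oplus E^-$ maps it bijectively to $E^{\sigma_j}$.

Let $B_j$ be the matrix that Lemma 4 gives for this system, and let $\Xi$ be a standard Gaussian matrix of the same size. For $y\in\{\pm1\}$, the *test probe* $(j,y)$ has a fixed $W$ and a random $B$ with
$$W^\top W=\tfrac1r\Pi_{E^y},\qquad B=(B_j+\eta\Xi)\operatorname{diag}(I_{2r},\Lambda I_{m-r}).$$
Since $r\le k$, its value is $\frac1r\operatorname{tr}((I-P)\Pi_{E^y})$, where $P=P(S_0W+S_1B)$. Let $\ell_{j,y}(S)$ be the expected value.

Consider $S=S_\sigma$. For small $\tau$ and then small $\eta$, the kernel of $S_1(B_j+\eta\Xi)$ is, with probability close to one, close to the kernel described above. As $\Lambda\to\infty$, the kernel of $S_1B$ then tends to the projection of that kernel onto $E^+\oplus E^-$, which is close to $E^{\sigma_j}$. There are finitely many $\sigma$ and $j$. We can therefore fix $\tau$ and $\eta$ so that, for all large $\Lambda$,
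$$\bigl|\ell_{j,y}(S_\sigma)-\mathbf 1[y=\sigma_j]\bigr|\le\zeta .\tag{7}$$

**Step 3: Test probes against an arbitrary sketch.** In Steps 3 and 4, let $S$ have orthonormal rows. Let $t$ be the number of singular values of $S_0$ above $\sqrt\xi$. After rotating the rows, we may assume that the rows of $S_0$ are orthogonal, and that exactly the last $t$ have norm above $\sqrt\xi$. We claim that
$$\tfrac12\bigl(\ell_{j,+}(S)+\ell_{j,-}(S)\bigr)\ge\frac12-\frac{\min\{t,r\}}{r}-\zeta .\tag{8}$$

Replace the last $t$ rows of $S$ by rows that vanish on the first $n_0$ columns, keeping all rows orthonormal. This is possible because $n-n_0\ge m$. Call the result $\bar S$. The sketched row space for $S$ lies in that for $\bar S$ enlarged by at most $t$ dimensions. So the value at $S$ is at least the value at $\bar S$ minus $\min\{t,r\}/r$.

We have $\|\bar S_0\|_2\le\sqrt\xi$, so the singular values of $\bar S_1$ lie in $[1/\sqrt2,1]$. Hence the Gaussian matrix $Y=\bar S_1(B_j+\eta\Xi)$ has density and expected norm bounded independently of $S$, $\Lambda$, and $\xi$. Rank-deficient matrices form a closed null set. So there is $\rho>0$, independent of $S$, $\Lambda$, and $\xi$, such that with probability at least $1-\zeta$,
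$$\|Y\|_2\le1/\rho,\qquad\sigma_{\min}(Y)\ge\rho,\qquad\sigma_{\min}(Y_Z)\ge\rho .$$
Here $\sigma_{\min}$ is the least singular value, and $Y_Z$ consists of the $m-r$ columns indexed by $Z$.

On this event, $Y'=Y\operatorname{diag}(I,\Lambda I)$ has $\sigma_{\min}(Y')\ge\rho$. Its kernel has dimension $r$, and each $v$ in the kernel satisfies $\|v_Z\|\le\|v\|/(\rho^2\Lambda)$. Therefore
$$\tfrac1r\operatorname{tr}\bigl((I-P(Y'))(\Pi_{E^+}+\Pi_{E^-})\bigr)\ge1-(\rho^2\Lambda)^{-2}.$$
For $\sqrt\xi<\rho$, adding $\bar S_0W$ to $Y'$ preserves its rank and changes its projector by at most $\sqrt\xi/\rho$ in operator norm. Taking $\Lambda$ large and $\xi$ small proves (8) for all $S$ simultaneously.

**Step 4: Penalty probes.** Now use coordinate subspaces $E,Z,T$ of dimensions $k,m-k,2m+1$. Let $O=[O_E\mid O_T]$ and $Q$ be independent Haar orthogonal matrices of orders $n_0$ and $m$. The *penalty probe* has
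$$W=\Bigl[\frac{O_E}{\sqrt{2k}}\ \Big|\ 0\ \Big|\ \frac{O_T}{\sqrt{4m+2}}\Bigr].$$
Its matrix $B$ has first $m$ rows $\xi[Q\mid0]$ and is zero elsewhere. At $S_\sigma$, the sketched row space is $E\oplus Z$, so the value is exactly $1/2$.

Let $\ell_{\rm pen}(S)$ be the expected value, and put $t'=\min\{t,k\}$. We claim that
$$\ell_{\rm pen}(S)\ge\frac12+\frac{t'}{52m}-\zeta .\tag{9}$$

Let $P=P(S_0W+S_1B)$. A projector $\Pi\preceq P$ of rank at most $k$ with $\operatorname{tr}(\Pi\Pi_E)=a$ has $\operatorname{tr}(\Pi W^\top W)\le\frac a{2k}+\frac{k-a}{4k}$, and $a\le\operatorname{tr}(P\Pi_E)$. Thus
$$\ell(S;W,B)\ge\frac12+\frac1{4k}\sum_{e}\|(I-P)e\|^2,\tag{10}$$
where $e$ runs over the $k$ standard basis vectors of $E$. For each $e$, we construct a kernel vector correlated with it.

Fix a $t'$-dimensional subspace $\mathcal N\subseteq\mathbb R^m$ annihilated by the first $m-t$ rows of $S_a$. Let $\Gamma$ be the projector onto $Q^\top\mathcal N\subseteq E\oplus Z$, and put $z=\Gamma e$. The vector $S_aQz$ has norm at most one and is supported on the last $t$ coordinates. Hence there is a vector $u$, independent of $O$, with
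$$S_0u=-\xi S_aQz,\qquad\|u\|\le\sqrt\xi .$$

Let $\Omega\in\mathbb R^{m\times n_0}$ have orthonormal rows whose span contains the rows of $S_0$. Almost surely $\Omega O_T$ has rank $m$. Set $v=(z,v_T)$, where
$$v_T=\sqrt{4m+2}\,(\Omega O_T)^\dagger\,\Omega\bigl(u-O_Ez_E/\sqrt{2k}\bigr).$$
Then $\Omega Wv=\Omega u$, so $S_0Wv=S_0u=-S_1Bv$. That is, $Pv=0$.

The matrix $\Gamma$ is a uniformly random projector of rank $t'$. So $\mathbb E\langle e,v\rangle=\mathbb E\|z\|^2=t'/m$. A diagonal entry of $\Gamma$ has second moment $\frac{t'(t'+2)}{m(m+2)}$, and an off-diagonal entry has second moment at most $\frac{t'}{m(m-1)}$. These give $\mathbb E\|z_E\|^2\le4kt'/m^2$.

The matrix $\Omega O$ is distributed as $(GG^\top)^{-1/2}G$ for a standard Gaussian matrix $G=[G_E\mid G_T]$. So $(\Omega O_T)^\dagger\Omega O_E$ is distributed as $G_T^\dagger G_E$. An $a\times b$ standard Gaussian matrix with $b\ge a+2$ has a pseudo-inverse of expected squared Frobenius norm $a/(b-a-1)$ (Halko et al., 2011, Proposition 10.2). For $G_T$ this equals $1$. Consequently,
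$$\mathbb E\|(\Omega O_T)^\dagger\Omega O_Ez_E\|^2=\mathbb E\|z_E\|^2,\qquad\mathbb E\|(\Omega O_T)^\dagger\|_F^2=\mathbb E\|(\Omega O_T)^\dagger\Omega O\|_F^2=k+m .$$

The second identity shows that the contribution of $u$ to $v_T$ vanishes in mean square as $\xi\to0$, uniformly in $S$. Therefore
$$\mathbb E\|v\|^2\le\frac{t'}m+\frac{2m+1}{k}\cdot\frac{4kt'}{m^2}+o(1)\le\frac{13t'}{m}+o(1).$$
Since $Pv=0$, expanding $\|(I-P)e-v/13\|^2\ge0$ gives
$$\mathbb E\|(I-P)e\|^2\ge\frac2{13}\,\mathbb E\langle e,v\rangle-\frac1{169}\,\mathbb E\|v\|^2\ge\frac{t'}{13m}-o(1).$$
Together with (10), this proves (9) for small $\xi$.

**Step 5: Assouad's argument.** Let $p=r/(104m)$ and $0<\Delta\le1/2$. Define a distribution $\mathcal D_\sigma$ on probes as follows. With probability $1-p$, draw a penalty probe. Otherwise, draw a test probe $(j,y)$, where $j$ is uniform in $[V]$ and $y=-\sigma_j$ with probability $(1+\Delta)/2$.

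With $f_j=\ell_{j,+}-\ell_{j,-}\in[-1,1]$, the expected value under $\mathcal D_\sigma$ is
$$R_\sigma(S)=R_0(S)-\frac{p\Delta}{2V}\sum_j\sigma_jf_j(S),$$
where $R_0$ is the expected value for $\Delta=0$.

Our choice of $p$ ensures $(1-p)\,t'/(52m)\ge p\min\{t,r\}/r$. So (8) and (9) give $R_0(S)\ge1/2-\zeta$ whenever $S$ has orthonormal rows. This extends to every $S\in\mathbb R^{m\times n}$, because $\ell$ depends only on the row space of $S$ and cannot increase when that space grows. On the other hand, (7) gives
$$R_\sigma(S_\sigma)\le\frac12-\frac{p\Delta}{2}+2\zeta .$$

Flipping one bit of $\sigma$ changes the law of $N$ samples by a Kullback–Leibler divergence of
$$\frac{Np}{V}\,\Delta\ln\frac{1+\Delta}{1-\Delta}\le\frac{4Np\Delta^2}{V}.$$
Choose $\Delta=\min\{1/2,\sqrt{V/(8Np)}\}$, with $\Delta=1/2$ if $N=0$. By Pinsker's inequality, the total variation distance between the two laws is at most $1/2$. For uniform $\sigma$, every learner therefore has $\mathbb E[\sigma_jf_j(\hat S)]\le1/2$ for each $j$. It follows that
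$$\mathbb E\bigl[R_\sigma(\hat S)-R_\sigma(S_\sigma)\bigr]\ge\frac{p\Delta}{4}-3\zeta .$$

Finally, replace each probe by the input $A_\theta$ of Lemma 3. The input is a function of the probe, so it reveals no more about $\sigma$. The map $S\mapsto[\theta S_0\mid S_1]$ is a bijection that fixes every $S_\sigma$. Since $\mathbb E\|B\|_F^2<\infty$, a small $\theta$ changes all expected values by at most $\zeta$.

As $\zeta$ was arbitrary, the worst-case expected excess loss of every learner is at least $p\Delta/4$. Accuracy $\varepsilon<p/8$ thus requires $N\ge pV/(128\varepsilon^2)$. Substituting $p$ and $V$ proves the theorem. ∎

## 6 CONCLUSION AND DISCUSSION

We replaced the $\tilde O(nsk)$ bound on the fat shattering dimension by exact leading terms. These are $nsH(J)$ for a fixed pattern $J$, and $ns\log(m^2/s)$ for learned patterns with $ns\ge m^2$. We also showed that learning a sparse sketch takes only $\tilde O(nsk/(m\varepsilon^2))$ samples, and that this is nearly optimal.

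Three gaps remain. For learned patterns with $ns$ much smaller than $m^2$, the leading constants in Theorem 5 differ, by a factor of at most two. Theorems 6 and 7 differ by a logarithm, and by a further $m^{o(1)}$ factor when $k$ is close to $m$. Finally, our dimension bounds contain $\log(1/\varepsilon)$, so they do not determine the pseudo-dimension of the exact loss.
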